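# Sharp risk ratios for model averaging of Gaussian covariance matrices from a single observation

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhu, Zhang, Ma and Zou (2021) showed that one observation can suffice for asymptotically optimal averaging of covariance models, provided the covariance matrix is a polynomial in a known adjacency matrix. We determine what can be guaranteed without that assumption. The observation is Gaussian, the covariance eigenvalues lie in a known interval $[1,K]$, and the oracle risk exceeds a threshold that is polylogarithmic in the dimension for a fixed number of network models. For arbitrary linear candidate models, we construct weights whose asymptotic risk ratio to the oracle is at most $(K+1/K)/2$. The same weights achieve $(K+1)^2/(4K)$ when the network model is correct. On a network of disjoint paths, with loss measured from the best polynomial approximation, no estimator with a bounded worst-case ratio improves either constant. For the full Frobenius loss, we determine the smallest worst-case excess ratio of a weighting rule within a factor of four. Two observations restore the ratio one.

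**Keywords:** *Asymptotic optimality, covariance regression network model, minimax lower bound, misspecification, model averaging.*

**JEL codes:** *C13, C52.*

## 1. INTRODUCTION

Responses on a network are often recorded only once, so their covariance matrix $\Sigma$ has to be estimated from a single vector $Y\in\mathbf R^p$. Linear structure makes this feasible. Anderson (1973) studied covariance matrices that are linear combinations of known matrices. Zou et al. (2017) built those matrices from covariates, and Lan et al. (2018) took them to be powers of an adjacency matrix $A$.

Zhu et al. (2021) averaged the least squares estimators from different sets of powers of $A$. Assuming that $\Sigma$ is a polynomial in $A$, they proved that Mallows weights asymptotically match the best infeasible weights. With dependent errors, they also required the dimension spanned by the candidates to be negligible relative to the oracle risk. They closed with two cases that their theory does not cover: a true covariance that is not a polynomial in $A$, and candidates, such as banded and Toeplitz models, that have no common eigenbasis.

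General results on model averaging do not settle these cases. Hansen (2007), Wan et al. (2010) and Peng (2025) work with independent errors, while Zhang et al. (2013) allow dependence under a similar negligibility condition. Dalalyan and Salmon (2012) need an unbiased estimator of the error covariance. Bellec (2018) tolerates a small relative error in a scalar variance when the benchmark is the best single least squares estimator. Mies and Steland (2022) combine banded and Toeplitz estimators using a growing sample. Sample splitting is unavailable here, since Dharamshi et al. (2024) proved that one Gaussian vector with unknown covariance cannot be divided into independent pieces.

In this paper, we find the worst-case cost of these difficulties. Let $Y$ be Gaussian with covariance eigenvalues in a known interval $[1,K]$, suppose the oracle risk is not too small, and put

$$\eta=\frac{(K-1)^2}{2K}.$$

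For any linear candidates, nested or not, we construct weights with asymptotic risk ratio at most $1+\eta=(K+1/K)/2$. Their ratio is at most $1+\eta/2=(K+1)^2/(4K)$ when the network model is correct.

Both constants are exact for three polynomial candidates on a network of disjoint paths, when loss is measured from the best polynomial approximation to $\Sigma$. In that problem there is no gradual trade-off between efficiency and robustness. An estimator whose ratio under correct specification is below $1+\eta/2$ has an unbounded ratio under misspecification.

Two further lower bounds concern the full Frobenius loss. For Gaussian mixtures with exactly polynomial covariance, no weighting rule allows the negligibility condition of Zhu et al. (2021) to be relaxed to a small constant. For two non-commuting candidates together with the intercept model, every weighting rule has worst-case ratio at least $1+\eta/4$.

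Section 2 defines the estimator and Section 3 bounds its risk. Section 4 gives the lower bounds, Section 5 treats replicated data, and Section 6 concludes. The Appendix contains the proofs.

## 2. MODEL SET-UP AND ESTIMATION

### 2.1. Candidate models and loss

Symmetric $p\times p$ matrices carry the inner product $\langle B,B'\rangle=\operatorname{tr}(BB')$ and the Frobenius norm $\|\cdot\|$. We use $\preceq$ for the positive semidefinite order and $\|\cdot\|_{\rm op}$ for the operator norm. These apply both to matrices and to self-adjoint operators on a space of matrices.

**CONDITION (R.1)** *$Y\sim N(0,\Sigma)$ with $I_p\preceq\Sigma\preceq KI_p$, where $K>1$ is fixed and known.*

The candidate models are linear spaces $\mathcal L_1,\dots,\mathcal L_M$ of symmetric matrices, each containing $I_p$, with $M,p\ge2$. They lie in a working space $\mathcal S$. Let $P_{(m)}$ and $\Pi$ be the orthogonal projections onto $\mathcal L_m$ and $\mathcal S$, and write

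$$V=\Pi(YY^T),\qquad \mu=\Pi\Sigma,\qquad \epsilon=V-\mu. \tag{2.1}$$

For $w$ in the unit simplex $\mathcal W$, with vertices $e_1,\dots,e_M$, define the operators $P(w)=\sum_m w_mP_{(m)}$ and $Q(w)=\mathrm{Id}-P(w)$ on $\mathcal S$. The model average estimator is $\widehat\Sigma(w)=P(w)V$. Its loss and risk are

$$L(w)=\|\widehat\Sigma(w)-\mu\|^2,\qquad R(w)=\mathrm EL(w)=\|Q(w)\mu\|^2+\operatorname{tr}\{P(w)^2\Omega\}, \tag{2.2}$$

where $\Omega$ is the covariance operator of $\epsilon$. The oracle risk is $\xi_p=\min_{w\in\mathcal W}R(w)$.

We use two working spaces.

- In the *network case*, $\mathcal S$ consists of all polynomials in the normalized adjacency matrix $A$, and $\mu$ is the best polynomial approximation to $\Sigma$. If $\Sigma\in\mathcal S$ and the candidates are spanned by powers of $A$, the estimators and loss are those of Zhu et al. (2021).
- In the *unrestricted case*, $\mathcal S$ consists of all symmetric matrices, and $L(w)$ is the full Frobenius loss.

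In general, $\|\widehat\Sigma(w)-\Sigma\|^2=L(w)+\|\Sigma-\mu\|^2$, and no choice of weights affects the last term.

### 2.2. An estimable bound on the error covariance

For $B\in\mathcal S$,

$$\langle B,\Omega B\rangle=2\operatorname{tr}(B\Sigma B\Sigma),\qquad\text{so that}\qquad 2\,\mathrm{Id}\preceq\Omega\preceq2K^2\,\mathrm{Id}. \tag{2.3}$$

These bounds leave $\Omega$ uncertain by a factor $K^2$. To reduce that factor, define a self-adjoint operator $\widehat\Omega$ on $\mathcal S$ by

$$\langle B,\widehat\Omega B\rangle=2(K+1)\,Y^TB^2Y-2K\operatorname{tr}(B^2), \tag{2.4}$$

and let $\bar\Omega=\mathrm E\widehat\Omega$.

**LEMMA 2.1** *Under Condition (R.1), $\Omega\preceq\bar\Omega\preceq(1+\eta)\Omega$. If $\Sigma$ commutes with every matrix in $\mathcal S$, then $\bar\Omega\preceq(1+\eta/2)\Omega$.*

Definition (2.4) is a matrix version of the linear bound on a product due to McCormick (1976). Appendix A.1 proves the lemma.

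### 2.3. Weight choice criterion

Using $\widehat\Omega$ in a Mallows criterion would overstate the penalty by up to a multiple of $\operatorname{tr}\{P(w)\Omega\}$. That trace can greatly exceed the variance term in (2.2). We therefore compare weight vectors in pairs.

List as $(w^i,\eta_i)$, $i=1,\dots,N$, all pairs in which $w^i\in\mathcal W$ has coordinates that are multiples of $1/(Mp)$ and $\eta_i\in\{\eta/2,\eta\}$. Fix $\delta\in(0,1/2]$ and let $\tau=1-\delta$. Write $P_i=P(w^i)$, $Q_i=Q(w^i)$, $D_{ij}=P_i-P_j$, and

$$F_{ij}=\frac{\eta_i}{\tau}Q_i^2+\frac\tau2D_{ij}^2,\qquad S_{ij}=\frac{\eta_i}{\tau}P_i^2+\frac\tau2D_{ij}^2. \tag{2.5}$$

**LEMMA 2.2** *There are self-adjoint operators $H_{ij}=-H_{ji}$ and $G_{ij}=-G_{ji}$ on $\mathcal S$ such that, for all $i$ and $j$,*

$$2D_{ij}-H_{ij}\preceq F_{ij},\qquad -H_{ij}-G_{ij}\preceq S_{ij},\qquad -H_{ij}-(1+\eta_i)G_{ij}\preceq S_{ij}. \tag{2.6}$$

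Lemma 2.2, proved in Appendix A.2, is the step that removes any need for nesting or commutation. The inequalities involve neither the data nor $\Sigma$. Fix a solution and define

$$\Lambda_{ij}=\langle V,H_{ij}V\rangle+\operatorname{tr}(G_{ij}\widehat\Omega). \tag{2.7}$$

For a probability vector $\nu\in\mathbf R^N$, let

$$\Phi_i(\nu)=\Big\|\sum_j\nu_jP_jV\Big\|^2-\|P_iV\|^2+\sum_j\nu_j\Big(\Lambda_{ij}+\tfrac12\|D_{ij}V\|^2\Big). \tag{2.8}$$

Let $\widehat\nu$ be the minimizer of least norm of the convex function $\max_i\Phi_i(\nu)$. Our weight vector is $\widehat w=\sum_j\widehat\nu_jw^j$.

Estimation through pairwise comparisons follows Birgé (2006), and a minimax argument is used to obtain an optimal approximation factor by Bousquet et al. (2019). The factor $1/2$ in (2.8) plays the same role as in $Q$-aggregation (Dai et al., 2012; Bellec, 2018). Because the grid is large, the rule serves to establish what is attainable and is not proposed as a fast algorithm.

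## 3. RISK BOUNDS

For an orthonormal basis $\{B_a\}$ of $\mathcal L_m$, the matrix $\sum_aB_a^2$ does not depend on the basis. Let $h$ be the maximum over $m$ of its operator norm, and put

$$\Delta_p=(1+h)\{M\log(Mp)\}^4.$$

Limits are taken as $p\to\infty$, and $C$ denotes a constant depending only on $K$.

**CONDITION (R.2)** *$\xi_p\ge\Delta_p\log p$.*

**REMARK 3.1** *For polynomial candidates, $h$ is the maximal leverage of Zhu et al. (2021) and is at most one, even if different candidates use different networks. A model of bandwidth $l$ contributes at most $1+l$, and the Toeplitz model at most $3+2\log p$. With fixed $M$ and bandwidths, Condition (R.2) thus requires only polylogarithmic growth of $\xi_p$.*

### 3.1. Risk bound without correct specification

**THEOREM 3.1** *Under Condition (R.1), for any candidates and working space as in Section 2.1,*

$$\mathrm EL(\widehat w)\le(1+\eta_*+C\delta)\,\xi_p+C\Delta_p/\delta \tag{3.1}$$

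*with $\eta_*=\eta$. If $\Sigma$ commutes with every matrix in $\mathcal S$, the same weights satisfy (3.1) with $\eta_*=\eta/2$.*

The second assertion covers a correctly specified network model. In the unrestricted case, the first gives a Frobenius risk guarantee for averaging banded and Toeplitz models. See Appendix A.3 for the proof.

Let $\mathcal G_p$ be the set of $\Sigma$ satisfying Conditions (R.1) and (R.2). For any estimator $\widetilde\Sigma$, define

$$\mathcal R_p(\widetilde\Sigma)=\sup_{\Sigma\in\mathcal G_p}\frac{\mathrm E\|\widetilde\Sigma-\mu\|^2}{\xi_p}. \tag{3.2}$$

In the network case, let $\mathcal R^0_p(\widetilde\Sigma)$ be the same supremum over $\mathcal G_p\cap\mathcal S$. From now on, take $\delta=\min\{1/2,(\log p)^{-1/2}\}$. Then $\widehat\Sigma(\widehat w)$ has $\limsup\mathcal R_p\le1+\eta$ and $\limsup\mathcal R_p^0\le1+\eta/2$.

**REMARK 3.2** *In both the network and unrestricted cases, $I_p\preceq\mu\preceq KI_p$. Clipping the eigenvalues of $\widehat\Sigma(\widehat w)$ to $[1,K]$ is the projection onto this convex set. It yields a positive-definite estimator without increasing the loss.*

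### 3.2. Risk bound with correct specification

A user who is certain that $\Sigma$ is a polynomial in $A$ can do better. Let $J_l$ be the eigenprojections of $A$, with ranks $b_l$. Let $\widetilde\Omega$ be diagonal in the basis $\{J_l/\sqrt{b_l}\}$, with entries $2(Y^TJ_lY)^2/\{b_l(b_l+2)\}$.

**THEOREM 3.2** *In the network case, replace (2.7) by $\Lambda_{ij}=2\langle V,D_{ij}V\rangle-2\operatorname{tr}(D_{ij}\widetilde\Omega)$. If Condition (R.1) holds and $\Sigma\in\mathcal S$, then (3.1) holds with $\eta_*=0$.*

This is a uniform risk counterpart of Theorem 3.1 in Zhu et al. (2021), included for use in Corollary 4.1. It is proved in Appendix A.4.

## 4. LOWER BOUNDS

### 4.1. Lower bounds for network models

The *panel network* consists of $b=2k^2$ disjoint paths with $2k$ nodes each, so $p=4k^3$. It describes $b$ units observed over $2k$ periods, with consecutive periods linked. Consider the candidates

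$$\mathcal L_1=\operatorname{span}\{I_p\},\qquad \mathcal L_2=\operatorname{span}\{I_p,A,A^3,\dots,A^{2k-1}\},\qquad \mathcal L_3=\operatorname{span}\{I_p,A,A^2,\dots,A^{2k-1}\}. \tag{4.1}$$

**THEOREM 4.1** *Consider the network case with the panel network and candidates (4.1). Let $\widetilde\Sigma$ be any estimator, not necessarily a model average, such that $\mathcal R_p(\widetilde\Sigma)=o(p^{1/3}/\log^6p)$. Then*

$$\liminf\mathcal R_p(\widetilde\Sigma)\ge\frac{K+1/K}{2},\qquad \liminf\mathcal R_p^0(\widetilde\Sigma)\ge\frac{(K+1)^2}{4K}.$$

The proof, in Appendix A.5, constructs pairs of priors with the same or nearly the same law for $Y$. Under one prior, the fitted polynomial is almost entirely noise. Under the other, a fixed share of it is signal.

The second constant uses the equivalence between rotation-invariant and scalar Gaussian mixtures (Letac and Massam, 2018, Theorem 4.2). The first needs a further construction. It correlates the eigenspaces of $\lambda$ and $-\lambda$, which lowers the noise in the odd powers of $A$. The passage from accuracy under one prior to error under the other is in the spirit of Brown and Low (1996).

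Theorems 3.1, 3.2 and 4.1 together give the following characterization.

**COROLLARY 4.1** *In the setting of Theorem 4.1, let $x,y\in[1,\infty]$. An estimator with $\limsup\mathcal R_p^0\le x$ and $\limsup\mathcal R_p\le y$ exists if and only if either $y=\infty$, or both $x\ge1+\eta/2$ and $y\ge1+\eta$.*

For example, when $K=4$, the only undominated guarantees in this range are $(1,\infty)$ and $(25/16,\,17/8)$.

### 4.2. Lower bound under dependence

We now return to the exact framework of Zhu et al. (2021). There, $\operatorname{cov}(Y)$ is a polynomial in $A$, $L$ is the full Frobenius loss, and $Y$ need not be Gaussian. Let $r$ be the dimension spanned by the candidates, and let $\mathcal H_p$ be the set of weights giving a positive-definite estimate. Their Theorem 3.2 establishes

$$L(\widetilde w)\big/\inf_{w\in\mathcal H_p}L(w)\xrightarrow{p}1 \tag{4.2}$$

for their weights $\widetilde w$ under the following conditions, in their numbering.

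- (C.1) Some candidate estimate is positive-definite.
- (C.4) $h=O(\max_m\dim\mathcal L_m/p)$.
- (C.5) $\|\operatorname{cov}(Y)\|^2=O(p)$.
- (C.7) $\sum_mR(e_m)=o(\xi_p^2)$.
- (C.8) $r/\xi_p\to0$.
- (C.9) The squared coordinates of $Y$ in an eigenbasis of $A$ have a covariance matrix whose eigenvalues are bounded away from zero and infinity.

**THEOREM 4.2** *Fix $a>0$, and take the panel network with candidates $\mathcal L_1$ and $\mathcal L_2$ from (4.1). For every data-driven $\widetilde w\in\mathcal W$, there is a sequence of centred Gaussian mixtures along which (4.2) fails. Their covariances are polynomials in $A$, and they satisfy (C.1), (C.4), (C.5), (C.7), (C.9) and $\limsup r/\xi_p\le1/a$.*

Thus, no change of criterion permits the zero limit in (C.8) to be replaced by a positive constant. Appendix A.6 gives the proof.

### 4.3. Lower bound for non-commuting candidates

**THEOREM 4.3** *In the unrestricted case, let $p=q^2$, $\mathcal L_1=\operatorname{span}\{I_p\}$, $\mathcal L_2=\{B\otimes I_q\}$ and $\mathcal L_3=\{I_q\otimes B\}$, where $B$ ranges over symmetric $q\times q$ matrices. Every data-driven $\widetilde w\in\mathcal W$ satisfies*

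$$\liminf\mathcal R_p\{\widehat\Sigma(\widetilde w)\}\ge1+\eta/4.$$

*This remains true when the supremum in (3.2) is restricted to $\Sigma\in\mathcal L_2\cup\mathcal L_3$.*

For the full Frobenius loss, the smallest excess ratio that weighting can guarantee over all candidate families therefore lies between $\eta/4$ and $\eta$. The proof, in Appendix A.7, exploits the confounding of row and column correlation discussed by Efron (2009) and Hoff (2016).

## 5. EXTENSIONS WITH $n\ge2$

Suppose that $n\ge2$ independent copies of $Y$ are available, giving $V^{(1)},\dots,V^{(n)}$ as in (2.1). Replace $V$ by their mean in the estimator, loss, risk and criterion. Replace (2.7) by the usual $U$-statistic

$$\Lambda_{ij}=\frac{2}{n(n-1)}\sum_{s\ne t}\langle V^{(s)},D_{ij}V^{(t)}\rangle. \tag{5.1}$$

**THEOREM 5.1** *Under Condition (R.1), for fixed $n\ge2$ and any candidates and working space, (3.1) holds with $\eta_*=0$ and with $C$ depending on $K$ and $n$.*

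These weights do not use $K$, and they are asymptotically risk optimal under Condition (R.2). The prices in Theorems 4.1 and 4.3 are therefore specific to a single observation. The proof is in Appendix A.4.

## 6. CONCLUDING REMARKS

With one Gaussian observation and covariance eigenvalues in $[1,K]$, the worst-case price of dropping correct specification from network covariance averaging is exactly $(K+1/K)/2$. Here loss is measured from the best polynomial approximation, and Condition (R.2) is assumed. On the panel network, any bounded guarantee also costs $(K+1)^2/(4K)$ when the specification is correct.

Particular networks may allow smaller constants, and our extremal network is disconnected. For the full Frobenius loss with non-commuting candidates, we have not closed the gap between $\eta/4$ and $\eta$. A fast rule attaining (3.1) with many candidates also remains to be found.

## APPENDIX: PROOFS

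### A.1. Proof of Lemma 2.1

Write $B$ in an eigenbasis of $\Sigma$, whose eigenvalues are $x_1,\dots,x_p$. Then

$$\langle B,\Omega B\rangle=2\sum_{u,v}B_{uv}^2x_ux_v,\qquad \langle B,\bar\Omega B\rangle=2\sum_{u,v}B_{uv}^2x_ux_v\,\phi(x_u,x_v),$$

where

$$\phi(x,y)=\frac{K+1}{2}\Big(\frac1x+\frac1y\Big)-\frac K{xy}.$$

This function is affine in each of $1/x$ and $1/y$, so its extremes on $[1,K]^2$ occur at corners. There, $\phi(1,1)=\phi(K,K)=1$ and $\phi(1,K)=1+\eta$.

If $B$ commutes with $\Sigma$, only terms with $x_u=x_v$ occur. For these, $\phi(x,x)=(K+1)/x-K/x^2\le(K+1)^2/(4K)=1+\eta/2$. ∎

### A.2. Proof of Lemma 2.2

Take $H_{ii}=G_{ii}=0$. Fix $i<j$ and write $D=D_{ij}$. In this proof, $(\Theta,\Omega,\bar\Omega)$ denotes an arbitrary triple of self-adjoint operators. Call it *$i$-admissible* if

$$\Theta\succeq0,\qquad 0\preceq\Omega\preceq\bar\Omega\preceq(1+\eta_i)\Omega.$$

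Put $T=\Theta+\Omega$ and $r_i=\operatorname{tr}(Q_i^2\Theta)+\operatorname{tr}(P_i^2\Omega)$.

*Step 1: an inner product.* For $T\succ0$ and self-adjoint $X$ and $Z$, let

$$\langle X,Z\rangle_T=2\int_0^\infty\operatorname{tr}(Xe^{-uT}Ze^{-uT})\,du=\sum_{a,a'}\frac{2X_{aa'}Z_{aa'}}{t_a+t_{a'}},$$

where the entries refer to an eigenbasis of $T$ with eigenvalues $t_a$. This is the symmetric logarithmic derivative metric of Helstrom (1967). The integral shows that $\langle X,Z\rangle_T\ge0$ whenever $X,Z\succeq0$.

The sum shows that $\operatorname{tr}(XZ)=\langle(XT+TX)/2,Z\rangle_T$ and that $\|(XT+TX)/2\|_T^2=\operatorname{tr}(X^2T)$. Hence, for every $c>0$,

$$2\operatorname{tr}(XZ)\le c\operatorname{tr}(X^2T)+c^{-1}\|Z\|_T^2. \tag{A.1}$$

Taking $c=1$ and using $\operatorname{tr}\Theta=\langle T,\Theta\rangle_T$ gives

$$r_i=\operatorname{tr}\Theta-2\operatorname{tr}(P_i\Theta)+\operatorname{tr}(P_i^2T)\ge\operatorname{tr}\Theta-\|\Theta\|_T^2=\langle\Theta,\Omega\rangle_T. \tag{A.2}$$

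*Step 2: two triples with the same $T\succ0$ and $\bar\Omega$.* Let $(\Theta,\Omega,\bar\Omega)$ be $i$-admissible and $(\Theta',\Omega',\bar\Omega)$ be $j$-admissible, with $\Theta+\Omega=\Theta'+\Omega'=T$. Define $r_j'$ from the second triple. The operators $U=\bar\Omega-\Omega$ and $U'=\bar\Omega-\Omega'$ satisfy $0\preceq U\preceq\eta_i\Omega$, $0\preceq U'\preceq\eta_j\Omega'$ and $\Theta-\Theta'=U-U'$. By positivity and (A.2),

$$\|\Theta-\Theta'\|_T^2=\langle\Theta-\Theta',U-U'\rangle_T\le\langle\Theta,U\rangle_T+\langle\Theta',U'\rangle_T\le\eta_ir_i+\eta_jr_j'.$$

Now (A.1), with $X=D$, $Z=\Theta-\Theta'$ and $c=\tau$, yields $f\le f'$, where

$$f=\operatorname{tr}\{(2D-F_{ij})\Theta\}-\operatorname{tr}(S_{ij}\Omega),\qquad f'=\operatorname{tr}\{(2D+F_{ji})\Theta'\}+\operatorname{tr}(S_{ji}\Omega').$$

*Step 3: separation.* Let $\mathcal K$ consist of the points $(T,\bar\Omega,z)$ with $z<f$, as the triple ranges over $i$-admissible triples with $T\succ0$. Define $\mathcal K'$ likewise from $j$-admissible triples and $z>f'$. These sets are convex and invariant under positive scaling, and they are disjoint by Step 2. Some non-zero linear functional

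$$cz-\operatorname{tr}(HT)-\operatorname{tr}(G\bar\Omega)$$

is therefore non-positive on $\mathcal K$ and non-negative on $\mathcal K'$. Letting $z\to-\infty$ shows that $c\ge0$.

Every pair in the open set $\{T\succ\bar\Omega\succ0\}$ arises in both families, by taking $\Omega=\bar\Omega$. If $c=0$, the functional would vanish on this open set and hence be zero. We may thus take $c=1$, so that

$$f\le\operatorname{tr}(HT)+\operatorname{tr}(G\bar\Omega) \tag{A.3}$$

for all $i$-admissible triples, and $\operatorname{tr}(HT)+\operatorname{tr}(G\bar\Omega)\le f'$ for all $j$-admissible triples. Continuity removes the restriction $T\succ0$.

The $i$-admissible triples are exactly those with $\Omega=\Omega_1+\Omega_2$ and $\bar\Omega=\Omega_1+(1+\eta_i)\Omega_2$, where $\Theta,\Omega_1,\Omega_2\succeq0$. Consequently, (A.3) is equivalent to (2.6) with $H_{ij}=H$ and $G_{ij}=G$. The inequality for $f'$ is equivalent to (2.6) for $(j,i)$, with $H_{ji}=-H$ and $G_{ji}=-G$. ∎

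### A.3. Proof of Theorem 3.1

For a self-adjoint operator $X$ on $\mathcal S$, set $\Psi_\Sigma(X)=\sum_aX(B_a)\,\Sigma\,B_a$, where $\{B_a\}$ is an orthonormal basis of $\mathcal S$. This matrix is linear in $X$ and independent of the basis. Choosing an eigenbasis of $X$ shows that $\Psi_\Sigma$ preserves order. For $\Psi=\Psi_{I_p}$, we have $\operatorname{tr}\Psi(X)=\operatorname{tr}X$. Since $P(w)^2\preceq P(w)$, we also have

$$\|\Psi\{P(w)^2\}\|_{\rm op}\le h,\qquad 1\le\operatorname{tr}P(w)^2\le R(w)/2. \tag{A.4}$$

**LEMMA A.1** *Under Condition (R.1), if $\pm X\preceq W$, then $\|X\mu\|^2\le\|W\|_{\rm op}\langle\mu,W\mu\rangle$ and*

$$\operatorname{var}\langle\epsilon,X\epsilon\rangle+\operatorname{var}\operatorname{tr}(X\widehat\Omega)\le C\{\|W\|_{\rm op}+\|\Psi(W)\|_{\rm op}\}\operatorname{tr}W.$$

*Proof.* The first claim follows from $X=W^{1/2}X_0W^{1/2}$ with $\|X_0\|_{\rm op}\le1$. Next, $\operatorname{tr}\{(W-X)(W+X)\}\ge0$ gives $\operatorname{tr}X^2\le\|W\|_{\rm op}\operatorname{tr}W$. Because $\pm\Psi_\Sigma(X)\preceq K\Psi(W)$, the same argument gives

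$$\|\Psi_\Sigma(X)\|^2\le K^2\|\Psi(W)\|_{\rm op}\operatorname{tr}W,$$

and this bound also holds for $\Psi(X)$.

Let $(x_a,B_a)$ be the eigenpairs of $X$, and let $\widetilde B_a=\Sigma^{1/2}B_a\Sigma^{1/2}$. In terms of multiple Wiener integrals $\mathcal I_d$ of $\Sigma^{-1/2}Y$,

$$\langle\epsilon,B_a\rangle^2=\mathcal I_2(\widetilde B_a)^2=\mathcal I_4(\widetilde B_a\otimes\widetilde B_a)+4\,\mathcal I_2(\widetilde B_a^2)+2\|\widetilde B_a\|^2.$$

Integrals of different orders are orthogonal, and $\mathrm E\,\mathcal I_d(f)^2\le d!\,\|f\|^2$. Multiplying by $x_a$ and summing gives

$$\operatorname{var}\langle\epsilon,X\epsilon\rangle\le24K^4\operatorname{tr}X^2+32K^2\|\Psi_\Sigma(X)\|^2.$$

Finally, $\operatorname{tr}(X\widehat\Omega)=2(K+1)Y^T\Psi(X)Y-2K\operatorname{tr}X$ has variance at most $C\|\Psi(X)\|^2$. ∎

Expanding $L(w)$ and using Lemma A.1 with (2.3) and (A.4) gives, for fixed $w$,

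$$\operatorname{var}L(w)\le C(1+h)R(w). \tag{A.5}$$

*Step 1: a deterministic inequality.* By the antisymmetry of $\Lambda_{ij}$ and the identity

$$\tfrac12\sum_{i,j}\nu_i\nu_j\|D_{ij}V\|^2=\sum_i\nu_i\|P_iV\|^2-\Big\|\sum_i\nu_iP_iV\Big\|^2,$$

we have $\sum_i\nu_i\Phi_i(\nu)=0$ for every $\nu$. Each $\Phi_i$ is convex and continuous, so the minimax theorem on a product of simplices gives

$$\max_i\Phi_i(\widehat\nu)=\max_{\nu'}\min_\nu\sum_i\nu_i'\Phi_i(\nu)\le0.$$

Define

$$Z_{ij}=2\langle\mu,D_{ij}V\rangle-\Lambda_{ij}-\tfrac12\|D_{ij}V\|^2.$$

Expanding the losses shows that, for every $i$,

$$L(\widehat w)-L(w^i)=\Phi_i(\widehat\nu)+\sum_j\widehat\nu_jZ_{ij}\le\max_jZ_{ij}. \tag{A.6}$$

*Step 2: the mean of $Z_{ij}$.* Write $R_i=R(w^i)$ and $d_{ij}^2=\mathrm E\|D_{ij}V\|^2$. Suppose $\eta_i=\eta_*$, and let $\Theta$ be the operator $B\mapsto\langle\mu,B\rangle\mu$. By Lemma 2.1, the true triple $(\Theta,\Omega,\bar\Omega)$ is $i$-admissible. Hence (2.6), in its equivalent form (A.3), gives

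$$\mathrm EZ_{ij}\le\frac{\eta_*}{\tau}R_i-\frac\delta2d_{ij}^2. \tag{A.7}$$

*Step 3: the variance of $Z_{ij}$.* Drop the subscripts from $D$, $H$ and $G$. Put $W=P_i^2+P_j^2$ and $W'=Q_i^2+Q_j^2$, so that $D^2\preceq2W$ and $D^2\preceq2W'$. Applying (2.6) in both orders gives

$$\pm(2D-H)\preceq CW',\qquad \pm(H+G)\preceq CW.$$

Adding the third inequality for $(i,j)$ to the second for $(j,i)$ gives $-\eta_iG\preceq CW$. Symmetrically, $\eta_jG\preceq CW$. Thus $\pm G\preceq CW$ and $\pm H\preceq CW$.

Up to an additive constant, $Z_{ij}$ equals

$$\big\langle\{2(2D-H)-2D-D^2\}\mu,\,\epsilon\big\rangle-\big\langle\epsilon,(H+D^2/2)\epsilon\big\rangle-\operatorname{tr}(G\widehat\Omega).$$

We have $\|D\|_{\rm op}\le1$ and $\|D\mu\|^2\le2\langle\mu,W'\mu\rangle\le2(R_i+R_j)$. Lemma A.1, (2.3) and (A.4) therefore imply

$$\operatorname{var}Z_{ij}\le C(1+h)(R_i+R_j). \tag{A.8}$$

*Step 4: conclusion.* Each $Z_{ij}$ is a polynomial of degree at most four in Gaussian variables. For $u\ge2$, the $L^u$ norm of such a polynomial is at most $(u-1)^2$ times its $L^2$ norm (Janson, 1997, Theorem 5.10 and Remark 5.11). Let

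$$\zeta=\max_{i,j}|Z_{ij}-\mathrm EZ_{ij}|\big/\sqrt{R_i+R_j}.$$

Taking $u=2+\log N$ and using $N\le2(Mp+1)^M$, we obtain $\mathrm E\zeta^2\le CN^{4/u}u^4(1+h)\le C\Delta_p$.

Since $R_j\le2R_i+2d_{ij}^2$, we have

$$Z_{ij}-\mathrm EZ_{ij}\le\frac\delta4(3R_i+2d_{ij}^2)+\frac{\zeta^2}{\delta}.$$

Combining this with (A.6) and (A.7) gives

$$\mathrm EL(\widehat w)\le(1+\eta_*/\tau+\delta)R_i+C\Delta_p/\delta.$$

Choose $i$ with $\eta_i=\eta_*$ and with $w^i$ within $\ell_1$-distance $1/p$ of a minimizer of $R$. As $\mathrm E\|V\|^2\le\mathrm E(Y^TY)^2\le3K^2p^2$, the triangle inequality gives $\sqrt{R_i}\le\sqrt{\xi_p}+\sqrt3K$. Hence $R_i\le(1+\delta)\xi_p+C/\delta$, which proves (3.1). ∎

### A.4. Proofs of Theorems 3.2 and 5.1

In both cases, $\Lambda_{ij}$ is antisymmetric and has degree at most four in the data. We show that it has mean $2\langle\mu,D_{ij}\mu\rangle$ and that (A.8) holds. Then $\mathrm EZ_{ij}=-d_{ij}^2/2$, so (A.7) holds for every $i$ with $\eta_*=0$. Steps 1 and 4 above complete the proof, with no restriction on $\eta_i$.

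For Theorem 3.2, write $\Sigma=\sum_lx_lJ_l$. The variables $Y^TJ_lY/x_l$ are independent $\chi^2_{b_l}$ variables. Hence the coordinates of $\epsilon$ are independent, with variances $2x_l^2$ and bounded fourth moments. The diagonal entries of $\widetilde\Omega$ are independent, with means $2x_l^2$ and bounded variances. This gives the required mean. It also bounds the variances of $\langle\epsilon,(2D+D^2/2)\epsilon\rangle$ and $\operatorname{tr}(D\widetilde\Omega)$ by $C\operatorname{tr}D^2\le C(R_i+R_j)$. The remaining random term of $Z_{ij}$ is $-\langle(2D+D^2)\mu,\epsilon\rangle$, whose variance is at most $C\|D\mu\|^2$. Thus (A.8) holds.

For Theorem 5.1, the mean follows from independence. The part of $Z_{ij}$ that is linear in the errors again has variance at most $C\|D\mu\|^2$. Terms $\langle\epsilon^{(s)},X\epsilon^{(t)}\rangle$ with $s\ne t$ and $X\in\{D,D^2\}$ have variance $\operatorname{tr}(X\Omega X\Omega)\le C\operatorname{tr}D^2$. Terms with $s=t$ involve only $D^2\preceq2W$, so Lemma A.1 bounds their variances by $C(1+h)\operatorname{tr}W$. Since now $\operatorname{tr}W\le n(R_i+R_j)/2$, (A.8) follows. ∎

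### A.5. Proof of Theorem 4.1

The normalized adjacency matrix of a path is tridiagonal with non-zero off-diagonal entries, so its eigenvalues are distinct. They are symmetric about zero because the path is bipartite. Thus $A$ has non-zero eigenvalues $\pm\lambda_1,\dots,\pm\lambda_k$, with eigenprojections $J_j^\pm$ of rank $b$. By polynomial interpolation,

$$\mathcal L_3=\mathcal S,\qquad \mathcal L_2=\operatorname{span}\{I_p,\ J_j^+-J_j^-:\ 1\le j\le k\}.$$

Let $\beta=\log^6p$. For a level $\ell$ specified below, with limit in $(1,K)$, define

$$\mu_0=\ell I_p+\sqrt{\beta/(4b)}\,(J_1^++J_1^--J_2^+-J_2^-).$$

Then $\mu_0-\ell I_p$ is orthogonal to $\mathcal L_2$ and has squared norm $\beta$. All priors below are block diagonal over the pairs of eigenspaces. They agree with $\mu_0$ on pairs 1 and 2 and are independent across pairs $j\ge3$.

For each $(\eta_*,m)\in\{(\eta/2,3),(\eta,2)\}$, we construct priors $\pi_0$ and $\pi_1$ that satisfy Condition (R.1) for large $k$ and have three properties.

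- **(P1)** The total variation distance between the two marginal laws of $Y$ tends to zero.
- **(P2)** Under $\pi_0$, $\mu=\mu_0$.
- **(P3)** Under $\pi_1$, $\mu-\mu_0\in\mathcal L_m$. There are constants $s,v>0$ with $s/v=\eta_*$ such that, in probability,
$$\|\mu-\mu_0\|^2/k\to s,\qquad \operatorname{tr}\{(P_{(m)}-P_{(1)})\Omega\}/k\to v.$$

The marginal characteristic function of $Y$ is $\mathrm E\exp(-y^T\Sigma y/2)$. It depends on the prior only through the law of $y^T\Sigma y$ for each fixed $y$.

*Construction I: $(\eta_*,m)=(\eta/2,3)$.* Let $\alpha=\lfloor b/(K+1)\rfloor/b$ and $\ell=1+(K-1)\alpha$. Under $\pi_0$, each eigenspace in pairs $j\ge3$ independently receives the block $I_b+(K-1)\Gamma$, where $\Gamma$ is a uniformly random projection of rank $\alpha b$. Its trace is $\ell b$, which gives (P2).

Under $\pi_1$, each such eigenspace independently receives $xI_b$, where

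$$x\sim1+(K-1)\,\mathrm{Beta}\{\alpha b/2,(1-\alpha)b/2\}.$$

In particular, $\pi_1$ is supported on $\mathcal S$. For a unit vector $y$, $y^T\Gamma y$ has this beta law, so the two marginal laws of $Y$ coincide.

The variable $x$ has mean $\ell\to2K/(K+1)$, variance $(K-1)^2\alpha(1-\alpha)/(b/2+1)$, and fourth central moment $O(b^{-2})$. Each of the $2(k-2)$ eigenspaces contributes $b(x-\ell)^2$ to $\|\mu-\mu_0\|^2$ and $2x^2$ to $\operatorname{tr}\Omega$. Chebyshev's inequality gives (P3) with

$$s=\frac{4K(K-1)^2}{(K+1)^2},\qquad v=\frac{16K^2}{(K+1)^2}.$$

*Construction II: $(\eta_*,m)=(\eta,2)$.* Let $\ell=(K+1)/2$ and $\gamma=(K-1)/\{2(1+b^{-1/4})\}$. Under $\pi_0$, each eigenspace in pairs $j\ge3$ independently receives $\ell I_b+\gamma(2\Gamma-I_b)$, with $\Gamma$ a uniformly random projection of rank $b/2$. Again (P2) holds.

Under $\pi_1$, each pair $j\ge3$ receives

$$\ell I_{2b}+\gamma\begin{pmatrix}(c+g)I_b&\sqrt{1-c^2}\,O\\ \sqrt{1-c^2}\,O^T&-(c+g)I_b\end{pmatrix}. \tag{A.9}$$

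Here $O$, $c$ and $g$ are independent. The matrix $O$ is Haar orthogonal, $c$ is the first coordinate of a uniform unit vector in $\mathbf R^{b+1}$, and $g$ is $N(0,1/b)$ conditioned on $|g|\le b^{-1/4}$. At $g=0$, the block matrix in (A.9) squares to the identity. In general its norm is therefore at most $1+b^{-1/4}$, and the spectrum of (A.9) lies in $[1,K]$.

To prove (P1), fix $y_+,y_-\in\mathbf R^b$ with lengths $u_+,u_-$. The quadratic form of the block matrix is

$$g(u_+^2-u_-^2)+\big\{c(u_+^2-u_-^2)+2u_+u_-\sqrt{1-c^2}\,c'\big\},$$

where $c'$ is an independent coordinate of a uniform unit vector in $\mathbf R^b$. The pair $(c,\sqrt{1-c^2}\,c')$ has the law of the first two coordinates of a uniform unit vector in $\mathbf R^{b+1}$, so it is rotation invariant. The vector $(u_+^2-u_-^2,\,2u_+u_-)$ has length $u_+^2+u_-^2$. The quadratic form therefore has the law of

$$(c+g)u_+^2+(c-g)u_-^2.$$

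Consequently, $\pi_1$ gives the same law for $Y$ as the prior with blocks

$$\operatorname{diag}\{(\ell+\gamma x_+)I_b,\ (\ell+\gamma x_-)I_b\},\qquad (x_+,x_-)=(c+g,\,c-g).$$

As in Construction I, $\pi_0$ is equivalent to blocks of the same form, with $x_+$ and $x_-$ independent copies of $2\,\mathrm{Beta}(b/4,b/4)-1$. That is the law of a coordinate of a uniform unit vector in $\mathbf R^{b/2+1}$.

For $d\ge5$, a coordinate of a uniform unit vector in $\mathbf R^d$ is within total variation $8/(d-4)$ of $N(0,1/d)$ (Diaconis and Freedman, 1987). Changing a normal variance by a factor $1+O(1/b)$ costs $O(1/b)$, and the truncation of $g$ costs at most $2e^{-\sqrt b/2}$. Both laws of $(x_+,x_-)$ are thus within $O(1/b)$ of $N(0,2I_2/b)$. Summing over pairs bounds the distance in (P1) by $O(k/b)\to0$.

For (P3), the projection of (A.9) onto $\mathcal S$ deletes its off-diagonal blocks. Hence

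$$\mu-\mu_0=\gamma\sum_{j\ge3}(c_j+g_j)(J_j^+-J_j^-),\qquad \|\mu-\mu_0\|^2=2b\gamma^2\sum_{j\ge3}(c_j+g_j)^2.$$

For $B_j=(J_j^+-J_j^-)/\sqrt{2b}$ and $j\ge3$, (2.3) gives

$$\langle B_j,\Omega B_j\rangle=2\{\ell^2+\gamma^2(c_j+g_j)^2-\gamma^2(1-c_j^2)\}.$$

We have $b\,\mathrm E(c+g)^2\to2$, $\mathrm E(c+g)^4=O(b^{-2})$ and $\ell^2-\gamma^2\to K$. Thus (P3) holds with $s=(K-1)^2$ and $v=2K$.

*Oracle risks.* On the $(k-1)$-dimensional orthogonal complement of $\mathcal L_2$ in $\mathcal S$, $P(w)$ acts as multiplication by $w_3$. Under all four priors, $\mu$ has a component of squared norm $\beta$ along $\mu_0-\ell I_p$. For large $k$, it follows that

$$R(w)\ge(1-w_3)^2\beta+2(k-1)w_3^2\ge\beta/2\ge\Delta_p\log p.$$

So all four priors are supported on $\mathcal G_p$. Under $\pi_0$, $\xi_p\le R(e_1)\le\beta+2K^2$.

Under $\pi_1$, take $w^*=(1-t)e_1+te_m$ with $t=s/(s+v)$. Then

$$\|Q(w^*)\mu\|\le\sqrt\beta+(1-t)\|\mu-\mu_0\|,\qquad P(w^*)^2=P_{(1)}+t^2(P_{(m)}-P_{(1)}).$$

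By (P3),

$$\xi_p/k\le(1-t)^2s+t^2v+o_p(1)=\frac{s}{1+\eta_*}+o_p(1). \tag{A.10}$$

*Conclusion.* The hypothesis on $\widetilde\Sigma$ and (P2) give $\mathrm E\|\widetilde\Sigma-\mu_0\|^2=o(k)$ under $\pi_0$. Since $\mu_0$ is non-random, (P1) implies that $\|\widetilde\Sigma-\mu_0\|^2=o_p(k)$ under $\pi_1$ as well. By (P3) and (A.10), under the joint law of $(\Sigma,Y)$ generated by $\pi_1$,

$$\|\widetilde\Sigma-\mu\|^2/\xi_p\ge1+\eta_*-o_p(1).$$

The left side is non-negative, so its expectation has lower limit at least $1+\eta_*$. A supremum is at least a prior average. Construction I therefore gives the bound on $\mathcal R_p^0$, and Construction II gives the bound on $\mathcal R_p$. ∎

### A.6. Proof of Theorem 4.2

Use Construction II with any fixed $K>1$ and with $\beta=ak$. Since $\beta/b\to0$, Condition (R.1) and (P1)–(P3) still hold. Let $\mathbb P_0$ be the marginal law of $Y$ under $\pi_0$. Let $\mathbb P_\vartheta$ be its law under $\pi_1$ given $\vartheta=(c_j,g_j)_{j\ge3}$. Because $\mathrm E\Gamma=I_b/2$ and $\mathrm EO=0$, these laws have covariances $\mu_0$ and $\mu$, both polynomials in $A$.

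We check the conditions for $\mathbb P_0$ and for every $\mathbb P_\vartheta$ with $\|\mu-\mu_0\|^2\le2sk$. The intercept estimate is almost surely positive-definite, $h=(k+1)/p$, and $\|\mu\|^2\le K^2p$. This gives (C.1), (C.4) and (C.5). Under all these laws,

$$L(w)=ak+\|\widehat\Sigma(w)-\ell I_p-(\mu-\mu_0)\|^2. \tag{A.11}$$

Hence $\xi_p\ge ak$, while $R(e_m)=O(k)$ and $r=k+1$. This gives (C.7) and the bound on $r/\xi_p$.

For (C.9), decompose the covariance of the squared coordinates by conditioning on $\Sigma$. The mean conditional covariance has eigenvalues in $[2,2K^2]$, as in (2.3). The other term is the covariance of the diagonal of $\Sigma$ in the eigenbasis, and it vanishes under $\mathbb P_\vartheta$. Under $\mathbb P_0$ it is block diagonal. Each block is the covariance of $b$ exchangeable variables with constant sum and variance at most $K^2$, so its norm is at most $2K^2$.

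If (4.2) fails along $\mathbb P_0$, we are done. Otherwise, $L(e_1)=ak+O_p(1)$ and (A.11) force $\|\widehat\Sigma(\widetilde w)-\ell I_p\|^2=o_p(k)$ under $\mathbb P_0$. By (P1), this also holds under $\pi_1$. There, (A.11), (P3) and (A.5) give

$$L(\widetilde w)/k\xrightarrow{p}a+s,\qquad L(w^*)/k\xrightarrow{p}a+\frac{s}{1+\eta}.$$

Every eigenvalue of a matrix in $\mathcal S$ has multiplicity at least $b$. Thus $\|\widehat\Sigma(w^*)-\ell I_p\|_{\rm op}^2=O_p(k/b)$, and $w^*\in\mathcal H_p$ with probability tending to one.

Consequently, for some $\kappa>1$, the event that the ratio in (4.2) exceeds $\kappa$ and $\|\mu-\mu_0\|^2\le2sk$ has probability tending to one under $\pi_1$. For each $p$, choose $\vartheta$ at which its conditional probability is at least its unconditional probability. The resulting laws $\mathbb P_\vartheta$ have all the stated properties. ∎

### A.7. Proof of Theorem 4.3

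Let $\Sigma_0=I_q+(K-1)\Gamma$, where $\Gamma$ is a uniformly random projection of rank $\lfloor q/(K+1)\rfloor$. Consider the priors $\Sigma=\Sigma_0\otimes I_q$ and $\Sigma=I_q\otimes\Sigma_0$.

Arranged as a $q\times q$ matrix, $Y$ is distributed as $\Sigma_0^{1/2}Z$ under the first prior, where $Z$ has independent standard normal entries. Under the second, it is distributed as the transpose. The law of $\Sigma_0^{1/2}Z$ is invariant under left and right orthogonal multiplication. By the singular value decomposition, it is also invariant under transposition. The two marginal laws of $Y$ therefore coincide.

Put $m_1=\lim\operatorname{tr}\Sigma_0/q=2K/(K+1)$, $m_2=\lim\operatorname{tr}\Sigma_0^2/q=K$ and $s=m_2-m_1^2>0$. Under the first prior, $\|\Sigma-P_{(1)}\Sigma\|^2/p\to s$. Summing (2.3) over orthonormal bases gives

$$\operatorname{tr}(P_{(2)}\Omega)=(\operatorname{tr}\Sigma_0)^2+\operatorname{tr}\Sigma_0^2,\qquad \operatorname{tr}(P_{(3)}\Omega)=(q+1)\operatorname{tr}\Sigma_0^2.$$

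The projections $P_{(2)}-P_{(1)}$ and $P_{(3)}-P_{(1)}$ have orthogonal ranges. Hence, uniformly in $w$,

$$R(w)/p\to f(w_2,w_3),\qquad f(x,y)=s-2sx+m_2(x^2+y^2).$$

Under the second prior the limit is $f(w_3,w_2)$. In both cases $\xi_p/p\to s-s^2/m_2>0$. Since $h=(q+1)/(2q)$, Condition (R.2) holds for large $p$.

By (A.5), $\{L(w)-R(w)\}/p\to0$ in probability for each $w$. The convergence is uniform because these are quadratic polynomials in two variables. As $\widetilde w$ has the same law under both priors, its risk averaged over them and divided by $p$ is at least

$$\min_{x,y}\frac{f(x,y)+f(y,x)}{2}-o(1)=s-\frac{s^2}{2m_2}-o(1).$$

Dividing by $s-s^2/m_2$ gives

$$\frac{m_2+m_1^2}{2m_1^2}=1+\frac{(K-1)^2}{8K}=1+\frac\eta4.\qquad∎$$
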